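# FlatDP: The Optimal Fairness Certificate from Privacy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** FairDP certifies group fairness through the Gaussian noise that differential privacy (DP) adds to a model's last linear layer. This paper determines the best certificate that a private release of that layer can give. We consider populations with decision margin $\gamma$ and require that privacy increase the unfairness of none of them by more than $\tau$. For a layer of sensitivity $\Delta$, fixed $\epsilon$, and $\tau,\delta\to0$, there is a sharp threshold at
$$\gamma^*=\frac4\pi\cdot\frac\Delta\epsilon\sqrt{\log\frac1\delta\,\log\frac1{\tau+\delta}}.$$
Above it, a new mechanism, FlatDP, meets the requirement with vanishing error in every dimension, even for $\tau=0$. Below it, every $(\epsilon,\delta)$-DP release that meets the requirement has worst-case error tending to $1/2$, already in dimension $O(\log^2(1/\delta))$. For $\tau\ge\delta$, FlatDP changes only the prediction rule, and it raises the certificate of Gaussian noise to the optimal power $\pi^2/4$.

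## I. Introduction

Classifiers that make decisions about people are often trained under differential privacy. The noise that protects the training records also changes some decisions, and these changes fall unevenly on different groups [2]. One cause is geometric: individuals near the decision boundary are affected more often than those far from it [3].

FairDP [1] turns this noise into a guarantee. It observes that Gaussian noise on the last linear layer, which we call the *head*, makes each individual's acceptance probability an error function of their margin. The variation of this curve then bounds the group fairness metrics. However, its variation over all inputs also bounds the difference between true and false positive rates. The worst-case certificate of [1] is therefore close to $1$ for every accurate model.

What matters for an accurate model is the variation of the curve on each side of the margin. We show that this is exactly the worst-case unfairness that privacy adds. The error function is never flat, so FairDP always adds some. This raises a question: *how flat can the acceptance curve of a private model be, and from which margin on?*

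There are two difficulties. **(1)** A released model must serve all inputs at once, so we cannot clip one individual's margin before adding noise. **(2)** A lower bound must cover arbitrary noise and arbitrary prediction rules, and must control them to exponentially small precision.

**Contributions.** First, we introduce FlatDP, which achieves certificate $\tau$ at margin $(1+\eta)\gamma^*$ with error polynomially small in $\tau+\delta$ (Theorem 3). Second, we prove that no private release achieves it at margin $(1-\eta)\gamma^*$ with nontrivial accuracy (Theorem 6). The main step is that the averaged acceptance curve of every private release has Gaussian Fourier decay down to level $\delta$, in polylogarithmic dimension (Theorem 5).

## II. Background

Following [1], we condition on the feature extractor and study the head. An individual has an embedding $\xi\in\mathbb R^d$. FairDP's decisions depend only on its direction, so we take $\|\xi\|=1$. The *clean head* is a vector $w$ with $\|w\|\le M$. The clean decision is $y_0(\xi)=\mathbf 1\{\langle w,\xi\rangle\ge0\}$, and $\langle w,\xi\rangle$ is the margin. Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$.

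**Differential Privacy.** A *release* $\mathcal M$ maps $w$ to a random output $O$. The output determines a predictor, which accepts $\xi$ with probability $H_O(\xi)\in[0,1]$. We assume only joint measurability.

**Definition 1.** A release is $(\epsilon,\delta)$-DP at sensitivity $\Delta$ if, for all events $E$ and all $\|w-w'\|\le\Delta$,
$$\Pr[\mathcal M(w)\in E]\le e^\epsilon\Pr[\mathcal M(w')\in E]+\delta.$$

In FairDP, $w$ is the last update before noise is added. Gradient clipping determines $\Delta$ when the batch normalizers are treated as public.

Adding $\mathcal N(0,s^2I)$ to $w$ is $(\epsilon,\delta)$-DP exactly when $\delta\ge\delta_\epsilon(\Delta/s)$ [4], where
$$\delta_\epsilon(\mu)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big)=\int_0^\mu\phi\Big(\frac x2-\frac\epsilon x\Big)dx.$$
The integral form, obtained by differentiation, gives
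$$\log\delta_\epsilon(\mu)\sim-\frac{\epsilon^2}{2\mu^2}\qquad(\mu\to0).\tag{1}$$

**Group Fairness and Certificates.** For a protected attribute $a$ and an event $e$, the metric of [1] is
$$\mathcal F=\max_{u,v}\big[\Pr(\hat y=1\mid a=u,e)-\Pr(\hat y=1\mid a=v,e)\big].$$
Suitable events give demographic parity, equal opportunity and equalized odds. As in [1], the probabilities include the privacy noise. They therefore depend on the release only through $p(w,\xi)=\mathbb E H_{\mathcal M(w)}(\xi)$. Let $\mathcal F_0$ denote the same metric for $y_0$.

**Definition 2.** The *certificate* and the *error* of a release at margin $\gamma>0$ are
$$\tau_\gamma=\sup|p(w,\xi)-p(w,\xi')|,\qquad \mathrm{err}_\gamma=\sup|p(w,\xi)-y_0(\xi)|.$$
The first supremum is over all $w$ and all pairs whose margins are both at least $\gamma$ or both at most $-\gamma$. The second is over all $w,\xi$ with $|\langle w,\xi\rangle|\ge\gamma$.

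**Proposition 1.** *If $\Pr(|\langle w,\xi\rangle|<\gamma\mid a,e)\le\beta$ in every group, then $\mathcal F\le\mathcal F_0+\tau_\gamma+2\beta$. Moreover, $\tau_\gamma$ equals the supremum of $\mathcal F-\mathcal F_0$ over all heads and all populations with $\beta=0$.*

*Proof.* Assume $\|w\|\ge\gamma$, since otherwise $\beta=1$. Let $c_+$ and $c_-$ be the infima of $p(w,\cdot)$ on the two sides of the margin. Write $p=c_-+(c_+-c_-)y_0+r$. Then $0\le r\le\tau_\gamma$ outside the margin, and $|r|\le1$ inside it. Every group mean of $r$ lies in $[-\beta,\tau_\gamma+\beta]$, and $|c_+-c_-|\le1$. This proves the bound.

Conversely, two groups concentrated at $\xi$ and $\xi'$ on the same side have $\mathcal F_0=0$ and $\mathcal F=|p(w,\xi)-p(w,\xi')|$. ∎

**Notation.** For $\tau\ge0$ with $\tau+\delta<1$, put
$$L=\log\frac1\delta,\qquad \sigma=\frac\Delta\epsilon\sqrt{2L},\qquad h=\sqrt{2\log\frac1{\tau+\delta}},\qquad \gamma^*=\frac2\pi\sigma h.$$

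**Analytic Tools.** We use three classical facts [17], [18].

- *Paley–Wiener theorem.* An entire function of exponential type at most $\Gamma$ that is square integrable on $\mathbb R$ is the Fourier transform of an $L^2$ function supported in $[-\Gamma,\Gamma]$.
- *Bernstein's inequality.* If an entire $f$ has exponential type at most $\Gamma$ and $|f|\le1$ on $\mathbb R$, then $|f'|\le\Gamma$ on $\mathbb R$.
- *Poisson inequality.* If $f$ is bounded and analytic in the lower half-plane and continuous up to $\mathbb R$, then $\log|f(x-i)|\le\frac1\pi\int\frac{\log|f(\omega)|}{1+(\omega-x)^2}d\omega$.

## III. Related Works

The closest results bound the fairness impact of a given mechanism. Besides FairDP, Mangold et al. [5] do so through confidence margins, and Emelianov and Perrot [6] do so for output perturbation of linear classifiers. Jin et al. [7] certify fairness by Gaussian smoothing of the parameters. Pujol et al. [8] study threshold decisions on noisy counts and propose repairs by post-processing. To our knowledge, no earlier work identifies the smallest possible impact over all releases.

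Other works learn under a fairness constraint for a specified population [9], [10]. Our certificate instead holds simultaneously for all populations with a given margin. The impossibility result of Cummings et al. [11] concerns exact fairness of the output model under pure DP. It does not conflict with $\tau_\gamma=0$, which says that privacy adds no unfairness on average over the noise.

Dong, Su and Zhang [12] prove that a class of additive noises behaves like Gaussian noise in high dimension. Wei, Bienstock and Polychroniadou [13] prove that, for small $\delta$, Gaussian noise is asymptotically optimal among additive noises of equal mean squared error. Theorem 5 needs no additivity, has an explicit dimension, and controls quantities as small as $\delta$. A mean squared error bound does not suffice for our question.

Our proofs borrow several ideas. The decoder is a deconvolution, as in private debiasing [14], and is built from the Dolph–Chebyshev functions of antenna design [15], [16]. The link between support and Fourier decay through a logarithmic integral is classical [18]. The lower bound combines the two-copy identity for random projections [19], the ascent inequality for mean shift [20], and an inner-product test of the kind used in tracing attacks [21].

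## IV. Certified Fairness with a Flat Decoder (FlatDP)

FlatDP has two components: **(1)** a decoder that makes the acceptance curve nearly constant beyond the margin, and **(2)** a correction, used only when $\tau<\delta$, that makes it exactly constant.

### A. The Flat Decoder

**Lemma 2.** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large $h$. There exist $g:\mathbb R\to[0,1]$ with $g(-x)=1-g(x)$ and $p_0\in[0,e^{-ch^2}]$ such that*
$$|\mathbb Eg(t+Z)-(1-p_0)|\le\tfrac18e^{-h^2/2}\qquad\text{for all }t\ge(1+\eta)\frac{2h}\pi.$$

*Proof.* Fix $\alpha\in(0,1)$ and put $\zeta=\alpha^2/16$. Constants $c,C>0$ depend only on $\alpha$ and may change from line to line.

*Step 1: a multiplier with Gaussian decay.* Let $q(b,x)=b-\sqrt{(b^2-x^2)_+}$. The measure $\nu(db)=\frac{2b\,db}{\pi\sqrt{1-b^2}}$ on $(0,1)$ has mass $2/\pi$. For $|x|<1$, the substitution $b^2=x^2+(1-x^2)s$ gives $\int\sqrt{(b^2-x^2)_+}\,d\nu=(1-x^2)/2$. Hence, for all real $x$,
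$$\int q(b,x)\,\nu(db)=\tfrac12\min(x^2,1).$$
The function $q$ is uniformly continuous on $[0,1]\times\mathbb R$. A Riemann sum therefore gives finitely many $a_j>0$ and $b_j\in(0,1]$ with
$$\sum_ja_j=\frac2\pi,\qquad\sum_ja_jq(b_j,x)\ge\tfrac12\min(x^2,1)-\zeta\quad\text{for all }x.\tag{2}$$
Define
$$P(\omega)=\prod_j\left(\frac{\cosh\big(\frac12a_jh\sqrt{b_j^2h^2-\omega^2}\big)}{\cosh\big(\frac12a_jb_jh^2\big)}\right)^2.$$
This function is even and entire, of exponential type $2h/\pi$. On $\mathbb R$ it satisfies $0\le P\le1=P(0)$ and
$$P(\omega)\le C\exp\Big(-h^2\sum_ja_jq(b_j,\omega/h)\Big).\tag{3}$$
Since $q(b_j,x)$ is nondecreasing in $|x|$ and positive for $x\ne0$, we have $P(\omega)\le e^{-ch^2}$ for $|\omega|\ge\zeta h/2$.

*Step 2: flattening the multiplier near zero.* Put
$$N=\int_{-\zeta h}^{\zeta h}P(s)\,ds,\qquad Q_0(\omega)=\frac1N\int_{-\zeta h}^{\zeta h}P(\omega+s)\,ds.$$
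Bernstein's inequality gives $|P'|\le h$. Thus $N\ge1/h$ and $0\le Q_0\le h^2$. Also $Q_0(0)=1$ and $Q_0'(\omega)=[P(\omega+\zeta h)-P(\omega-\zeta h)]/N$, so
$$|Q_0(\omega)-1|\le|\omega|e^{-ch^2}\qquad(|\omega|\le\zeta h/2).\tag{4}$$
The function $\frac12\min(\omega^2,h^2)$ is $h$-Lipschitz. By (2) and (3),
$$Q_0(\omega)\le Ch^2\exp\big(-\tfrac12\min(\omega^2,h^2)+2\zeta h^2\big).\tag{5}$$

Let $Q_1$ be the characteristic function of $\mathcal N(0,2)$ conditioned on $[-\alpha h,\alpha h]$. Then
$$|Q_1(\omega)|\le\frac C{|\omega|},\qquad|Q_1(\omega)-e^{-\omega^2}|\le C|\omega|e^{-4\zeta h^2}.\tag{6}$$
The first bound holds because the density has bounded variation. For the second, integrate $e^{i\omega t}-1$, of modulus at most $|\omega t|$, against the difference of the two laws.

The product $Q=Q_0Q_1$ is even and square integrable, of type at most $\Gamma=(2/\pi+\alpha)h$, with $Q(0)=1$. It is therefore the Fourier transform of a function $k$ supported in $[-\Gamma,\Gamma]$ with integral $1$. By Parseval's identity,
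$$\frac1{2\pi}\int_{\mathbb R}Q(\omega)\frac{\sin\omega t}\omega\,d\omega=\frac12\int_{-t}^tk=\frac12\qquad(t\ge\Gamma).\tag{7}$$

*Step 3: deconvolution.* Define the odd function
$$G(x)=\frac1{2\pi}\int_{-h}^hQ(\omega)e^{\omega^2/2}\frac{\sin\omega x}\omega\,d\omega.$$
We have $\mathbb E\sin\omega(t+Z)=e^{-\omega^2/2}\sin\omega t$. For $t\ge\Gamma$, equations (5)–(7) give
$$\big|\mathbb EG(t+Z)-\tfrac12\big|\le\int_{|\omega|>h}\frac{|Q(\omega)|}{|\omega|}d\omega\le Che^{-(1-4\zeta)h^2/2}.\tag{8}$$

To bound $G$ itself, write
$$Qe^{\omega^2/2}-e^{-\omega^2/2}=(Q_1-e^{-\omega^2})Q_0e^{\omega^2/2}+(Q_0-1)e^{-\omega^2/2}.$$
On $[-h,h]$, both terms have modulus at most $|\omega|e^{-ch^2}$. For the first, use (5) and (6). For the second, use (4) when $|\omega|\le\zeta h/2$, and $0\le Q_0\le h^2$ otherwise. Since $\Phi(x)-\frac12=\frac1{2\pi}\int_{\mathbb R}e^{-\omega^2/2}\frac{\sin\omega x}\omega d\omega$, it follows that
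$$r:=\big\|G-(\Phi-\tfrac12)\big\|_\infty\le e^{-ch^2}.$$
Set $g=\frac12+G/(1+2r)$ and $p_0=r/(1+2r)$. Then $g$ takes values in $[0,1]$, and for $t\ge\Gamma$ the right side of (8) bounds $|\mathbb Eg(t+Z)-(1-p_0)|$.

Finally, choose $\alpha$ with $(2/\pi+\alpha)(1+\alpha)\le(1+\eta)2/\pi$, and run the construction with $(1+\alpha)h$ in place of $h$. Since $(1-4\zeta)(1+\alpha)^2>1$, the lemma follows for large $h$. ∎

### B. DP Guarantee and Fairness Certification

**Algorithm 1: FlatDP**

*Input:* clean head $w$, sensitivity $\Delta$, budget $(\epsilon,\delta)$, target $\tau$, slack $\eta$.

1. Set $\rho=0$ if $\tau\ge\delta$, and $\rho=\delta/2$ otherwise. Choose $\sigma_0$ with $\delta_\epsilon(\Delta/\sigma_0)=\delta-\rho$.
2. Take $g,p_0$ from Lemma 2 with slack $\eta/2$. Put $\gamma=(1+\eta)\gamma^*$ and $\psi(t)=\mathbb Eg(t/\sigma_0+Z)$.
3. Let $\mathrm{res}(t)$ be $\psi(t)-(1-p_0)$ for $t\ge\gamma$, be $\psi(t)-p_0$ for $t\le-\gamma$, and be $0$ otherwise.
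4. With probability $1-\rho$, publish $\tilde w=w+\mathcal N(0,\sigma_0^2I)$, with predictor $H(\xi)=g(\langle\tilde w,\xi\rangle/\sigma_0)$.
5. Otherwise publish $w$, with predictor $H(\xi)=\frac12-\frac{1-\rho}\rho\,\mathrm{res}(\langle w,\xi\rangle)$.

**Theorem 3.** *Fix $\epsilon>0$ and $\eta\in(0,1)$. There is $c>0$ such that, whenever $\tau+\delta$ is small enough, FlatDP is $(\epsilon,\delta)$-DP and satisfies*
$$\tau_\gamma\le\tau,\qquad\mathrm{err}_\gamma\le(\tau+\delta)^c\qquad\text{at }\gamma=(1+\eta)\gamma^*,$$
*for all $d$, $M$ and $\Delta$. If $\tau<\delta$, then $\tau_\gamma=0$.*

*Proof.* The choice between Lines 4 and 5 does not depend on $w$, and Line 4 is $(\epsilon,\delta-\rho)$-DP. The mixture is thus $(\epsilon,\delta)$-DP.

By (1), $\sigma_0/\sigma\to1$ as $\delta\to0$. Hence $\gamma/\sigma_0\ge(1+\eta/2)2h/\pi$. Lemma 2 and symmetry give $|\mathrm{res}|\le(\tau+\delta)/8$.

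If $\tau\ge\delta$, then $p(w,\xi)=\psi(\langle w,\xi\rangle)$, so $\tau_\gamma\le(\tau+\delta)/4\le\tau$.

If $\tau<\delta$, then $|\mathrm{res}|\le\rho/2$, so Line 5 defines a probability. The residuals in the two branches cancel. The acceptance probability is $(1-\rho)(1-p_0)+\rho/2$ at all margins at least $\gamma$, and $(1-\rho)p_0+\rho/2$ at all margins at most $-\gamma$. Hence $\tau_\gamma=0$.

In both cases $\mathrm{err}_\gamma\le p_0+\tau+\delta$, which gives the error bound. ∎

**Remark 1.** FairDP's curve is $\Phi(t/\sigma_0)$, whose certificate is $\Phi(-\gamma/\sigma_0)-\Phi(-M/\sigma_0)$ for $d\ge2$. For large $M$ and $\tau\ge\delta$, it needs margin $(\pi/2+o(1))\gamma^*$. Equivalently, the decoder improves the certificate at the same noise from
$$\exp\Big(-\big(\tfrac12+o(1)\big)\frac{\gamma^2}{\sigma_0^2}\Big)\qquad\text{to}\qquad\exp\Big(-\big(\tfrac{\pi^2}8-o(1)\big)\frac{\gamma^2}{\sigma_0^2}\Big).$$

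## V. Optimality Analysis and Utility Loss Bound

This section shows that $\gamma^*$ cannot be lowered. We first bound the Fourier transform of an arbitrary private acceptance curve. We then show that a curve with this decay cannot become flat before $\gamma^*$.

Rescale so that $\sigma=1$ and $\Delta=\epsilon/\sqrt{2L}$. Fix $\kappa\in(0,1/20)$ and a large constant $D$, and take
$$R=2/\kappa,\qquad d=\lceil DL^2\rceil,\qquad M=2R\sqrt d.\tag{9}$$
Draw $\tilde W\sim\mathcal N(0,R^2I_d)$, let $W$ be its projection onto the ball of radius $M$, and let $O=\mathcal M(W)$. Independently draw $\Xi\sim\mathcal N(0,I_d/d)$. Put $\xi=\Xi/\|\Xi\|$ and $T=\langle W,\Xi\rangle$. For small $\delta$, Gaussian concentration shows that
$$W=\tilde W,\qquad\|W\|^2\ge d,\qquad\big|\|\Xi\|-1\big|\le\kappa\tag{10}$$
all hold except with probability at most $\delta$.

### A. Privacy Forces Gaussian Fourier Decay

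Let $\mu$ be a probability measure on the ball. Fix $\omega\in\mathbb R$, put $\lambda=\omega^2/d$, and define
$$m(x)=\int e^{-\lambda\|x-y\|^2/2}\mu(dy),\qquad\mathcal E_\mu(\omega)=\int m\,d\mu.$$
Let $\mu_x(dy)=e^{-\lambda\|x-y\|^2/2}\mu(dy)/m(x)$. Write $b(x)$ for the mean of $\mu_x$, and set $v(x)=x-b(x)$.

**Lemma 4.** *With $\hat\mu(z)=\int e^{i\langle y,z\rangle}\mu(dy)$,*
$$\mathbb E|\hat\mu(\omega\Xi)|\le\sqrt{\mathcal E_\mu(\omega)}\le\int e^{-\lambda\|v(x)\|^2/2}\mu(dx).$$

*Proof.* Since $\mathbb Ee^{i\omega\langle x-y,\Xi\rangle}=e^{-\lambda\|x-y\|^2/2}$, we have $\mathcal E_\mu=\mathbb E|\hat\mu(\omega\Xi)|^2$. This gives the first inequality. It also gives, for every $x$,
$$m(x)=\mathbb E\big[e^{-i\omega\langle x,\Xi\rangle}\hat\mu(\omega\Xi)\big]\le\sqrt{\mathcal E_\mu}.$$
By Jensen's inequality,
$$\frac{m(b(x))}{m(x)}=\int e^{\frac\lambda2(\|x-y\|^2-\|b(x)-y\|^2)}\mu_x(dy)\ge e^{\lambda\|v(x)\|^2/2}.$$
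Thus $m(x)\le\sqrt{\mathcal E_\mu}\,e^{-\lambda\|v(x)\|^2/2}$. Integrate against $\mu$ and divide by $\sqrt{\mathcal E_\mu}$. ∎

**Theorem 5.** *There are $D$ and $\delta_0$, depending only on $\epsilon$ and $\kappa$, such that for $\delta\le\delta_0$ every $(\epsilon,\delta)$-DP release in the setting (9) satisfies*
$$\big|\mathbb E[p(W,\xi)e^{i\omega T}]\big|\le\exp\big(-(1-11\kappa)\min(\omega^2/2,L)\big)\qquad\text{for all }\omega\in\mathbb R.$$

*Proof.* Let $\mu$ be the conditional law of $W$ given $O$. By Lemma 4,
$$\big|\mathbb E[p(W,\xi)e^{i\omega T}]\big|=\big|\mathbb E[H_O(\xi)\hat\mu(\omega\Xi)]\big|\le\mathbb E\sqrt{\mathcal E_\mu(\omega)}.$$
The right side is nonincreasing in $|\omega|$, so it suffices to bound it for $\omega^2\le2L$. Fix such an $\omega$ and put $S=\|v(W)\|/\sqrt d$. Then $S\le4R$, and Lemma 4 gives
$$\mathbb E\sqrt{\mathcal E_\mu(\omega)}\le\mathbb Ee^{-\omega^2S^2/2}.\tag{11}$$
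We show that privacy makes small values of $S$ unlikely. Implied constants below depend on $\epsilon$ and $\kappa$, but not on $D\ge1$.

*Step 1: a privacy inequality.* Extend $\mathcal M$ to $\mathbb R^d$ by first projecting onto the ball. Projection is $1$-Lipschitz, so the extension is private. For every test $f$ with values in $[0,1]$,
$$\mathbb Ef(W+\Delta\xi,O,\Xi)\le e^{(1+\kappa)\epsilon}\,\mathbb Ef(W,O,\Xi)+O(\delta).\tag{12}$$
To see this, replace $W$ by $\tilde W$ at cost $\delta$ and condition on $\Xi$. Replacing $\mathcal M(\tilde W)$ by $\mathcal M(\tilde W+\Delta\xi)$ costs $(\epsilon,\delta)$. Replacing $\tilde W+\Delta\xi$ by $\tilde W$ in both arguments then costs $(\kappa\epsilon,\delta)$, because $\log\delta_{\kappa\epsilon}(\Delta/R)\sim-4L$ by (1). Returning to $W$ costs $O(\delta)$.

*Step 2: stability of $v$.* The Jacobian of $b$ is $A_x=\lambda\,\mathrm{Cov}(\mu_x)\succeq0$. Its trace is at most $\lambda M^2=O(L)$. For $\|x-W\|\le\Delta$ and small $\delta$,
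$$\frac{d\mu_x}{d\mu_W}\le e^{2\lambda\Delta M}=e^{O(\sqrt{L/d})}\le2,$$
and therefore $A_x\preceq2A_W$.

The matrix $A_W$ is independent of $\Xi$. If it is nonzero, then $d\,\Xi^\top A_W\Xi/\mathrm{tr}A_W$ is conditionally a convex combination of squared standard normals. By Jensen's inequality and $\mathbb Ee^{Z^2/4}=\sqrt2$, it exceeds $8L$ with probability at most $\sqrt2e^{-2L}$. Together with (10), this shows that, outside an event of probability $2\delta$, all $x$ with $\|x-W\|\le\Delta$ satisfy
$$\xi^\top A_x\xi=O(1/D),\qquad\|A_x\xi\|^2\le\mathrm{tr}(A_x)\,\xi^\top A_x\xi=O(L).$$
Write $v=v(W)$ and $v'=v(W+\Delta\xi)$. Then $v'-v=\Delta\int_0^1(I-A_{W+s\Delta\xi})\xi\,ds$. Outside the same event,
$$\langle v'-v,\Xi\rangle\ge(1-\kappa)\Delta\big(1-O(1/D)\big),\qquad\|v'-v\|=O(1).\tag{13}$$

*Step 3: the test.* Put $\theta=(1+4\kappa)\sqrt{2L}$, so that $\theta\Delta=(1+4\kappa)\epsilon$. Define
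$$Y=\theta\langle v,\Xi\rangle-\theta^2\big(\|v\|^2/d+\kappa\big),$$
and define $Y'$ in the same way from $v'$. When (13) holds, the quadratic term changes by $O(L/\sqrt d)=O(D^{-1/2})$. For $D$ large enough, this gives
$$Y'-Y\ge(1+4\kappa)(1-\kappa)\epsilon-O(D^{-1/2})\ge\epsilon_2:=(1+2\kappa)\epsilon.$$
Apply (12) to the test whose values at $W$ and $W+\Delta\xi$ are $\min(1,e^Y)$ and $\min(1,e^{Y'})$. We obtain
$$\mathbb E\min(1,e^{Y+\epsilon_2})\le e^{(1+\kappa)\epsilon}\,\mathbb Ee^Y+O(\delta).\tag{14}$$

Given $(W,O)$, the variable $\langle v,\Xi\rangle$ is $\mathcal N(0,S^2)$. After tilting its law by $e^Y$, the variable $Y$ is distributed as $\theta SZ-\kappa\theta^2$. This is at most $-\epsilon_2$ with probability $1-o(1)$ as $\delta\to0$, uniformly over $S\le4R$. The left side of (14) is therefore at least $(1-o(1))e^{\epsilon_2}\mathbb Ee^Y$.

Since $\epsilon_2>(1+\kappa)\epsilon$, we conclude that
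$$e^{-\kappa\theta^2}\,\mathbb Ee^{-\theta^2S^2/2}=\mathbb Ee^Y=O(\delta).$$
Now $L\ge(1-8\kappa)\theta^2/2$, so $\mathbb Ee^{-\theta^2S^2/2}\le e^{-(1-11\kappa)\theta^2/2}$ for small $\delta$. Jensen's inequality with exponent $\omega^2/\theta^2\le1$ gives $\mathbb Ee^{-\omega^2S^2/2}\le e^{-(1-11\kappa)\omega^2/2}$. With (11), this proves the theorem. ∎

### B. No Accurate Release Below the Threshold

**Theorem 6.** *Fix $\epsilon>0$ and $\eta\in(0,1)$. There are $C$ and $\delta_0$ such that the following holds whenever*
$$\delta\le\delta_0,\qquad d\ge C\log^2\frac1\delta,\qquad M\ge C\sigma\log\frac1\delta,\qquad\gamma\le(1-\eta)\gamma^*.$$
*Every $(\epsilon,\delta)$-DP release with $\tau_\gamma\le\tau$ has*
$$\mathrm{err}_\gamma\ge\tfrac12-Ce^{-\eta h/\pi}.$$

*Proof.* We may assume $h\ge1$, by enlarging $C$. Take $\kappa=\eta/24$. Restricting heads and embeddings to a subspace, and heads to a smaller ball, puts us in the setting (9).

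For $\|w\|\ge\gamma$, set $c_\pm(w)=p(w,\pm w/\|w\|)$. Otherwise set $c_+(w)=1$ and $c_-(w)=0$. Then
$$|p(w,\xi)-c_\pm(w)|\le\tau\ \text{ if }\pm\langle w,\xi\rangle\ge\gamma,\qquad c_+-c_-\ge1-2\,\mathrm{err}_\gamma.\tag{15}$$
Put $\gamma'=(1+\kappa)\gamma$ and $U=p(W,\xi)-c_+(W)$. By (10) and (15),
$$\mathbb E\big[|U|\mathbf 1\{T>\gamma'\}\big]\le\tau+\delta.\tag{16}$$

For $\mathrm{Im}\,z\le0$, define
$$F(z)=\mathbb E\big[U\,\mathbf 1\{T\le\gamma'\}e^{izT}\big].$$
The function $e^{-iz\gamma'}F(z)$ is bounded and analytic in the lower half-plane and continuous up to $\mathbb R$.

Given $W$, the variable $T$ is $\mathcal N(0,\|W\|^2/d)$. Hence $|\mathbb E[c_+(W)e^{i\omega T}]|\le e^{-\omega^2/2}+\delta$ by (10). Combine this with Theorem 5 and (16). Since $\tau+\delta=e^{-h^2/2}$ and $h^2\le2L$, we get
$$|F(\omega)|\le4\exp\big(-\tfrac12(1-11\kappa)\min(\omega^2,h^2)\big)\qquad(\omega\in\mathbb R).$$

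For every real $x$,
$$\frac1{2\pi}\int\frac{\min(\omega^2,h^2)}{1+(\omega-x)^2}d\omega\ge\frac1\pi\Big(h-\arctan h+h^2\arctan\frac1h\Big)\ge\frac{2h}\pi-1.$$
Indeed, the numerator is a positive mixture of the indicators $\mathbf 1\{|\omega|>r\}$. The integral of each is smallest at $x=0$, and the middle expression is the value there. The Poisson inequality now yields
$$|F(x-i)|\le4\exp\Big(1+\gamma'-(1-11\kappa)\frac{2h}\pi\Big)\le4e^{1-\eta h/\pi},$$
because $(1+\kappa)(1-\eta)-(1-11\kappa)\le-\eta/2$.

Shifting the contour in the Fourier inversion formula gives $\phi(t)=\frac1{2\pi}\int_{\mathbb R}e^{-(x-i)^2/2}e^{i(x-i)t}dx$. Therefore
$$\big|\mathbb E[U\mathbf 1\{T\le\gamma'\}\phi(T)]\big|\le\sup_x|F(x-i)|.$$
Together with (16), this shows that $\mathbb E[(p(W,\xi)-c_+(W))\phi(T)]=O(e^{-\eta h/\pi})$. Replacing $T$ by $-T$ proves the same bound for $c_-$. Subtracting the two and using (15),
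$$(1-2\,\mathrm{err}_\gamma)\,\mathbb E\phi(T)\le\mathbb E\big[(c_+(W)-c_-(W))\phi(T)\big]=O(e^{-\eta h/\pi}).$$
Finally, $\mathbb E\phi(T)\ge(2\pi(1+4R^2))^{-1/2}$, a positive constant. ∎

**Remark 2.** At $\tau=0$, Theorems 3 and 6 place the threshold for adding no unfairness at
$$\frac4\pi\cdot\frac\Delta\epsilon\log\frac1\delta.$$
Accuracy alone is cheaper: Gaussian noise has vanishing error once $\gamma\gg(\Delta/\epsilon)\sqrt{\log(1/\delta)}$. A single prediction, or a model with $d=1$, is cheaper still. Clipping the margin to $[-\gamma,\gamma]$ and adding Laplace noise gives a flat curve with error $\frac12e^{-\epsilon\gamma/\Delta}$ under pure DP. The factor $\log(1/\delta)$ is thus the cost of publishing one model for all directions.

## VI. Discussion

As in FairDP, the certificate averages over the privacy noise. For one realized model, only a weaker statement follows. On a population with margin $\gamma$ and $K$ groups, Markov's inequality gives an added gap of at most $2\sqrt{\mathrm{err}_\gamma}$, except with probability $K\sqrt{\mathrm{err}_\gamma}$.

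FlatDP obtains equality by giving distant individuals the same small error as those at the margin. For $\tau<\delta$ it also publishes the clean head with probability $\delta/2$. The definition of DP permits this, but a deployment may not. Choosing $\tau=\delta$ avoids that branch at the same asymptotic margin.

Our results concern one release of the head, and the privacy cost of earlier training steps composes with it as usual. The constants are asymptotic, and we make no empirical claim at practical values of $\delta$. Theorem 6 covers releases that see the data through the clean head. The Appendix extends it to algorithms that read the individual gradients, provided batch sizes are unrestricted. Small batches remain open, as does the least dimension at which the threshold appears.

## VII. Conclusion

This paper identifies the sharp trade-off among privacy, margin and added unfairness for a released linear head. For certificates down to $\delta$, FairDP's Gaussian noise is asymptotically optimal once its threshold rule is replaced by a flat decoder. This reduces the required margin by a factor of $\pi/2$, and no other noise or prediction rule can reduce it further. A perfect certificate becomes possible at margin $(4/\pi)(\Delta/\epsilon)\log(1/\delta)$.

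## Appendix: Algorithms That Read the Batch

Let $\mathcal A$ take any finite multiset $B$ of vectors of norm at most $\Delta$, and be $(\epsilon,\delta)$-DP under adding or removing one vector. Its clean head is $w(B)=\sum_{u\in B}u$. Define its certificate and error by taking suprema over all $B$ with $\|w(B)\|\le M$. The following averaging argument is in the spirit of the reduction to oblivious mechanisms in [22].

**Proposition 7.** *Under the hypotheses of Theorem 6, with adjusted constants, if $\mathcal A$ has $\tau_\gamma\le\tau$, then $\mathrm{err}_\gamma\ge\frac12-Ce^{-ch}$ for some $c=c(\eta)>0$.*

*Proof.* Fix a small $\kappa>0$. Take a lattice $\Lambda=s\mathbb Z^d$ with $s\sqrt d\le\kappa\Delta$, and let $[w]\in\Lambda$ be $w$ rounded coordinatewise toward zero. The set $V=\{u\in\Lambda:\|u\|\le\Delta\}$ is finite and symmetric, and it generates $\Lambda$. For each of the finitely many $x\in\Lambda$ with $\|x\|\le M$, fix $z(x)\in\mathbb Z^V$ with $\sum_uz(x)_uu=x$.

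The relations $\mathcal K=\{z\in\mathbb Z^V:\sum_uz_uu=0\}$ form a lattice that contains the all-ones vector. Draw $J$ uniformly from a box of side $N$ in a basis of $\mathcal K$. Translate the box by a large multiple of the all-ones vector, so that every $z(x)+J$ is nonnegative. Define $\mathcal M(w)$ by running $\mathcal A$ on the batch with multiplicities $z([w])+J$. This batch has clean head $[w]$.

If $\|w-w'\|\le(1-2\kappa)\Delta$, then $u=[w']-[w]$ belongs to $V$. With $\mathbf e_u$ the corresponding coordinate vector, $z([w])+\mathbf e_u-z([w'])$ lies in a fixed finite subset of $\mathcal K$. The laws of $z([w])+J+\mathbf e_u$ and $z([w'])+J$ are therefore within $O(1/N)$ in total variation. For large $N$, the release $\mathcal M$ is $(\epsilon,2\delta)$-DP at sensitivity $(1-2\kappa)\Delta$.

At margin $\gamma+\kappa\Delta$, the certificate and error of $\mathcal M$ are at most those of $\mathcal A$ at margin $\gamma$. For small $\kappa$, small $\delta$ and large $h$, this margin is at most $1-\eta/2$ times the threshold for the new parameters. Theorem 6 then gives the claim. For bounded $h$, the claim holds by enlarging $C$. ∎
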